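# Optimal Sample Complexity for Learning Networks Obeying Conservation Laws, Without Incoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

In a network that obeys a linear conservation law, injections $X$ and potentials $Y$ satisfy $X=B^*Y$, and the support of $B^*\in\mathbb R^{p\times p}$ is the graph. We study the recovery of this graph from $n$ samples of $Y$ and the covariance of $X$. The existing guarantee requires mutual incoherence and $n\gtrsim d^2\log p$, where $d$ is the degree, and its constants grow with the row sums of $B^*$ and of its inverse. We give a polynomial-time estimator whose only requirement on $B^*$, besides a minimum edge weight $\beta$, is a bound on its eigenvalues. It recovers the signed graph from $O(\beta^{-2}\log p)$ samples, which can be as few as $O(d\log p)$, and we show that this order is optimal. The estimator also improves the known Frobenius and operator norm rates. It is built on a sample covariance with complex weights, chosen so that every polynomial of degree at most $n$ in this matrix is unbiased. A second estimator, also free of incoherence, handles arbitrarily weak edges and potentials that are only coordinatewise sub-Gaussian.

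## 1 Introduction

Consider a network on the vertex set $[p]=\{1,\dots,p\}$, $p\ge2$. Vertex $i$ has a potential $Y_i$ and receives an external injection $X_i$. If flows are linear in the potentials and are conserved at every vertex, then

$$X=B^*Y, \tag{1}$$

where $B^*$ is symmetric and its off-diagonal nonzeros mark the edges. Electric grids, graph filters and linear structural equations all lead to models of this kind [1]. We observe potentials, know only the covariance $\Sigma_X$ of the injections, and wish to find the edges.

The closest earlier work is that of Rayas, Anguluri and Dasarathy [1], who analyze an $\ell_1$-penalized likelihood. Let $d$ be the maximum number of nonzeros in a row of $B^*$, and let $s$ be the number of off-diagonal nonzeros. Their main theorem asserts support recovery for $n>C_1^2d^2\log p$, under incoherence and Hessian regularity conditions. The constant $C_1$ is polynomial in the maximum row sums of $B^*$, $B^{*-1}$ and $\Sigma_X^{-1}$. The resulting errors have order $d\sqrt{\log p/n}$ in operator norm and $\sqrt{(s+p)\log p/n}$ in Frobenius norm. Later papers treat stationary time series, again under incoherence [2], faster optimization [3], and differences of networks [4].

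Two other routes are natural. One may estimate the precision matrix of $Y$ and then prune it [5]. Even for $\Sigma_X=I$, however, that matrix can have order $d^2$ nonzeros per row, and pruning requires the absence of triangles. One may also use a concave penalty, which removes incoherence in other models by reducing the analysis to an oracle estimator that knows the support [7, 8]. But the usual fixed-point analysis of a matrix-valued oracle [6] itself needs $n\gtrsim d^2\log p$ and bounded row sums. We address this obstacle by changing the sample covariance that the oracle is given.

Our contributions are as follows.

- For well-conditioned models, we recover the signed support in polynomial time from $O(\beta^{-2}\log p)$ samples, with no condition on incoherence or row sums. The errors have order $\sqrt{\log p/n}$ entrywise, $\sqrt{(d+\log p)/n}$ in operator norm, and $\sqrt{(s+p)/n}$ in Frobenius norm (Theorem 1).
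- We prove that this sample size is optimal, and that the entrywise bound cannot hold in this regime without a minimum edge weight (Theorem 2).
- Under exactly the tail assumption of [1, Theorem 1], we obtain its three conclusions without its structural assumptions and with $n\gtrsim\log p$. The constant involves one row-sum parameter (Theorem 3).

Several ingredients are borrowed. The estimating equation is the stationarity condition of the semi-dual loss of optimal transport, used statistically in [10]. Firm thresholding is from [9], and comparison with an oracle follows [7, 8]. Cancelling bias by complex-valued noise is known for Gaussian measurement error [11], and other high-order bias corrections appear in [12, 13]. Our weights come from the zeros of the truncated exponential series, studied by Szegő [14]. To our knowledge, their use in an estimating equation and the analysis in Lemma 3 are new.

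**Organization of the paper.** Section 2 gives the model. Section 3 presents the estimator, the guarantees and the supporting lemmas. Section 4 works out two examples, and Section 5 lists open questions. The Appendix contains the proofs.

**Notation.** The norms $\|A\|_\infty$, $\|A\|_2$ and $\|A\|_F$ are the entrywise maximum, operator and Frobenius norms, and $\|A\|_\bullet$ stands for any of them. The maximum absolute row sum is $\nu_A$. We write $\mathbb S$ for the *complex* matrices with $A=A^{\mathsf T}$, equipped with the Frobenius inner product. Let $E$ be the support of $B^*$, including the diagonal. The matrix $A_E$ agrees with $A$ on $E$ and vanishes elsewhere, and $\mathbb S_E=\{A_E:A\in\mathbb S\}$. For power series, $[z^k]f$ is the $k$-th coefficient, and $f\ll g$ means coefficientwise inequality. The letters $c,C$ denote positive absolute constants.

## 2 Problem Setup

Let $X$ have mean zero and known covariance $\Sigma_X\succ0$, and let $B^*\succ0$ be real and symmetric. We observe independent copies $Y_1,\dots,Y_n$ of $Y=B^{*-1}X$. Their covariance is

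$$\Sigma^*=\Psi(B^*),\qquad\text{where }\Psi(B)=B^{-1}\Sigma_XB^{-1}.$$

Let $\beta$ be the smallest modulus of a nonzero off-diagonal entry of $B^*$, with $\beta=\infty$ if there is none. The main theorem uses two assumptions, whose constants are taken as known.

**[B1] Eigenvalue condition.** We have $I\preceq B^*\preceq\kappa I$ and $\kappa_X^{-1}I\preceq\Sigma_X\preceq I$. Put $\mu=1/(\kappa_X\kappa^3)$.

**[B2] Sub-Gaussian injections.** For some $\sigma\ge1$, one of the following holds.

1. $X$ is the image of a standard Gaussian vector under a $\sigma$-Lipschitz map.
2. $X=M\xi$, where $\|M\|_2\le\sigma$ and the coordinates of $\xi$ are independent, with $\mathbb Ee^{t\xi_i}\le e^{t^2/2}$ for all real $t$.

Any known two-sided eigenvalue bounds take the form [B1] after rescaling $X$ and $Y$. Gaussian injections then satisfy case 1 of [B2] with $\sigma=1$.

**Remark 1** (*The regularity condition in [1]*). Condition [A2] in the June 2022 version of [1] reads $4d\,\nu_{B^*\otimes B^*}\nu_{\Sigma_X^{-1}}\|\Sigma^*\|_\infty\le1$. Since $I=\Sigma_X^{-1}B^*\Sigma^*B^*$ and $\nu_{B^*\otimes B^*}=\nu_{B^*}^2$, the left side is at least $4d$. No model satisfies the condition as printed. Our comparisons disregard this and refer to the rates stated in [1].

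## 3 A Contractive Estimator and Statistical Guarantees

Define complex weights $w_1,\dots,w_n$, which depend only on $n$, by

$$\prod_{a=1}^n(1+w_az)=\sum_{j=0}^n\frac{z^j}{j!}. \tag{2}$$

Set $\rho=0$ in case 1 of [B2] and $\rho=3\sigma$ in case 2. Draw independent $Z_a\sim\mathcal N(0,I)$ and form

$$V_a=Y_a+\rho Z_a,\qquad \widetilde S=\sum_{a=1}^nw_aV_aV_a^{\mathsf T}-\rho^2I .$$

We seek a sparse approximate solution of $\Psi(B)=\widetilde S$ in the convex set

$$\mathcal K=\{B\in\mathbb S:\ (1-\delta)I\preceq\operatorname{Re}B\preceq(\kappa+\delta)I,\ \|\operatorname{Im}B\|_2\le\delta\},\qquad\delta=\mu/16 .$$

The Frobenius projection $\Pi$ onto $\mathcal K$ clips the eigenvalues of the real and imaginary parts. Given $\lambda_n>0$, the firm threshold $\mathcal T$ keeps the diagonal and maps each nonzero off-diagonal entry $z$ to

$$\frac z{|z|}\min\Big\{|z|,\ \frac{(|z|-\lambda_n)_+}{1-\mu/4}\Big\}.$$

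Thus it erases entries with $|z|\le\lambda_n$ and leaves those with $|z|\ge4\lambda_n/\mu$ unchanged. Define

$$U(B)=B+\tfrac12\big(\Psi(B)-\widetilde S\big),\qquad\Phi=\Pi\circ\mathcal T\circ U .$$

**The estimator.** Start from $B_0=I$ and iterate $B_{t+1}=\Phi(B_t)$ for $T=\lceil2\mu^{-1}\log(np)\rceil$ steps. Obtain $\widehat B$ from $\operatorname{Re}B_T$ by erasing the off-diagonal entries of modulus at most $\lambda_n$.

Each step uses one inversion, two products and two symmetric eigendecompositions of $p\times p$ matrices. Neither $d$ nor $\beta$ is an input. The iteration converges for every data set:

**Lemma 1** (Contraction). *Under [B1], $\Phi$ is well defined on $\mathcal K$ and is $(1-\mu/4)$-Lipschitz there in the Frobenius norm.*

### 3.1 Statement of Main Results

Fix $\tau\ge1$ and let $\ell=\lceil8\tau\log(p/\mu)\rceil$. With an absolute constant $c_0\ge1$ fixed in the Appendix, put

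$$\gamma_\infty=c_0\sigma^2\sqrt{\frac\ell n},\qquad\gamma_2=c_0\sigma^2\sqrt{\frac{d+\ell}n},\qquad\gamma_F=c_0\sigma^2\sqrt{\frac{s+p+\ell}n}.$$

**Theorem 1** (Support recovery: eigenvalue conditions). *Assume [B1] and [B2], and take $\lambda_n=10\gamma_\infty/\mu$. If*

$$n\ \ge\ 10^6c_0^2\,\sigma^4\mu^{-4}\Big(d+\ell+\frac{\ell}{\beta^2}\Big), \tag{3}$$

*then with probability at least $1-p^{-\tau}$:*

*(a) $\widehat B$ and $B^*$ have the same support and the same signs;*

*(b) $\|\widehat B-B^*\|_\bullet\le9\gamma_\bullet/\mu$ for each $\bullet\in\{\infty,2,F\}$.*

Two lower bounds complement this result. The second adapts the sparse mixture argument of Ren, Sun, Zhang and Zhou [15].

**Theorem 2** (Lower bounds). *Let $X\sim\mathcal N(0,I)$, and fix any estimator.*

*(a) Let $p\ge3$ and $0<\beta\le1$. For some $B^*$ with $I\preceq B^*\preceq3I$ and a single edge, of weight $\beta$, the estimated support is wrong with probability at least*
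$$1-\frac{\frac43n\beta^2+\log2}{\log\binom p2}.$$

*(b) Let $p\ge C$ and $3\le d\le p^{1/4}$. For some $B^*$ with $I\preceq B^*\preceq3I$ and at most $d$ nonzeros per row, the entrywise error is at least $c\min\{1,d\log p/n\}$ with probability at least $1/4$.*

By part (b), arbitrarily weak edges force an entrywise error of constant order when $n\asymp d\log p$. Some condition on the edge weights is therefore necessary in Theorem 1(b).

Every row of $B^*$ has Euclidean norm at most $\kappa$, so $d\le1+\kappa^2/\beta^2$. The degree term in (3) can thus be absorbed, which gives the following.

**Corollary 1** (Minimax sample size). *Fix $\kappa\ge3$, $\kappa_X\ge1$ and $\sigma\ge1$, and let $p\ge C$ and $0<\beta\le1$. Consider all models satisfying [B1] and [B2] whose edge weights have modulus at least $\beta$. The smallest sample size that allows support recovery with probability at least $2/3$ on this class is $\Theta(\beta^{-2}\log p)$, and $\widehat B$ attains it.*

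Assumption [B2] is stronger than the coordinatewise tail condition of [1]. Our last result covers that condition, and it uses neither [B1] nor [B2]. Let $S$ be the ordinary sample covariance, and put

$$\Omega(\theta)=\big(\cos^2\theta\,\Sigma^*+\sin^2\theta\,\Sigma_X^{-1}\big)^{-1}.$$

Let $\nu\ge\max_\theta\nu_{\Omega(\theta)}$, a quantity that is finite for every model. Given $\varepsilon>0$, set $J=\lceil\|S-\Sigma_X^{-1}\|_\infty/\varepsilon\rceil+1$ and $\theta_j=(j-\frac12)\pi/(2J)$. For $1\le j\le J$, find a real matrix $\widehat\Omega_j$ with

$$\nu_{\widehat\Omega_j}\le\nu,\qquad\big\|\widehat\Omega_j(\cos^2\theta_j\,S+\sin^2\theta_j\,\Sigma_X^{-1})-I\big\|_\infty\le\nu\varepsilon . \tag{4}$$

This is a linear feasibility problem of CLIME type [16]. Obtain $\check B$ by averaging the $\widehat\Omega_j$ and erasing entries of modulus at most $3\nu^2\varepsilon$. If some problem is infeasible, set $\check B=0$.

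**Theorem 3** (Support recovery: coordinatewise tails). *Suppose that each standardized coordinate of $Y$ is sub-Gaussian with parameter $\sigma$. Let $\tau>2$, $n>2\log(4p^\tau)$ and*
$$\varepsilon=8\sqrt2\,(1+4\sigma^2)\max_i\Sigma^*_{ii}\,\sqrt{\log(4p^\tau)/n}.$$
*With probability at least $1-p^{2-\tau}$: (a) $\check B$ vanishes outside $E$; (b) $\|\check B-B^*\|_\infty\le6\nu^2\varepsilon$; (c) every edge has the correct sign if $\beta>6\nu^2\varepsilon$.*

We do not claim that the row-sum constants of [1] bound $\nu$ in general. Section 4 shows that they do for shunted Laplacians with $\Sigma_X=I$.

### 3.2 Outline of Main Analysis

By Lemma 1, it is enough to find a matrix near $B^*$ that is supported on $E$ and is almost fixed by $\Phi$. We construct it by solving $\Psi(B)_E=\widetilde S_E$ as a power series in the noise.

Two facts control this series. First, the weights (2) make each of its first $n$ terms have mean exactly zero. Second, a centered function of Gaussian variables is controlled in all three norms by its derivative in the Frobenius norm, and eigenvalue bounds suffice to estimate that derivative. Consequently, we never invert the Hessian in a row-sum norm. The terms decay geometrically once $n\gtrsim d+\log p$, and truncation at order $\ell$ leaves a negligible residual.

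### 3.3 The Witness and Supporting Lemmas

Let $W=\widetilde S-\Sigma^*$.

**Lemma 2** (Unbiasedness to order $n$). *The weights satisfy $|w_a|\le4/n$ and $\sum_aw_a=1$. Moreover, $\mathbb Ef(W)=0$ for every homogeneous complex polynomial $f$ of degree $1\le k\le n$ in the entries of $W$.*

The derivative of $-\Psi$ at $B$ is the operator

$$H_B[A]=B^{-1}A\Psi(B)+\Psi(B)AB^{-1}.$$

For real $B$ with $I\preceq B\preceq\kappa I$, this is a sum of two Kronecker products of positive definite matrices. It is self-adjoint with spectrum in $[2\mu,2]$, and so is its compression to $\mathbb S_E$.

For a formal series $\Delta(z)=\sum_{k\ge1}\Delta_kz^k$ with $\Delta_k\in\mathbb S_E$, expand

$$\Psi(B^*+\Delta(z))=\Sigma^*+\sum_{k\ge1}\Psi_kz^k. \tag{5}$$

Here $\Psi_k$ equals $-H_{B^*}[\Delta_k]$ plus a polynomial in $\Delta_1,\dots,\Delta_{k-1}$. Hence the equations

$$(\Psi_1)_E=W_E,\qquad(\Psi_k)_E=0\quad(k\ge2) \tag{6}$$

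determine the $\Delta_k$ uniquely. By induction, $\Delta_k$ and $\Psi_k$ are homogeneous complex polynomials of degree $k$ in $W$. Our witness is

$$\widetilde B=B^*+\sum_{k=1}^{\ell}\Delta_k .$$

**Lemma 3** (Control of the series). *Assume [B1], [B2] and $\gamma_2\le\mu^2/1000$. Let $r=\mu^2/(32e\gamma_2)$, so that $r\ge e^2$. With probability at least $1-p^{-\tau}$, for all three norms,*

$$\|W\|_\infty\le\gamma_\infty,\qquad\sum_{k=1}^\ell\|\Delta_k\|_\bullet\, r^{k-1}\le\frac{2e\gamma_\bullet}\mu,\qquad\sum_{k=1}^\ell\|\Psi_k\|_\infty\, r^{k-1}\le\frac{2e\gamma_\infty}\mu .$$

**Lemma 4** (Control of the residual). *On the event of Lemma 3, $\widetilde B\in\mathcal K$ and*

$$\|\widetilde B-B^*\|_\bullet\le\frac{6\gamma_\bullet}\mu,\qquad\|(\Psi(\widetilde B)-\widetilde S)_E\|_F\le\gamma_\infty,\qquad\|\Psi(\widetilde B)-\widetilde S\|_\infty\le\frac{8\gamma_\infty}\mu .$$

## 4 Examples

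In both examples $\Sigma_X=I$.

*(i) Trees with hubs.* Let $A$ be the adjacency matrix of a tree of maximum degree $d-1$, and let $B^*=3I-A/\sqrt d$. Since $\|A\|_2\le2\sqrt d$, we may take $\kappa=5$, and $\beta=d^{-1/2}$. Theorem 1 needs $O(d\log p)$ samples. In contrast, $\nu_{B^*}\ge\sqrt d$ and the constant of [1] satisfies $C_1\ge c\nu_{B^*}^5$. The sample size required there is at least of order $d^7\log p$.

*(ii) Shunted Laplacians.* Suppose that $B^*_{ii}-\sum_{j\ne i}|B^*_{ij}|\ge1$ for all $i$. We have $\Omega(\theta)=B^{*2}N_+^{-1}N_-^{-1}$, where $N_\pm=\cos\theta\,I\pm\mathrm i\sin\theta\,B^*$. For $\theta\in[0,\pi/2]$ and $b=B^*_{ii}$, row $i$ of $N_\pm$ is diagonally dominant with margin at least

$$\sqrt{\cos^2\theta+b^2\sin^2\theta}-(b-1)\sin\theta\ \ge\ \frac{\cos^2\theta+(2b-1)\sin^2\theta}{2b}\ \ge\ \frac1{2\nu_{B^*}}.$$

So $\nu_{N_\pm^{-1}}\le2\nu_{B^*}$, and Theorem 3 applies with $\nu=4\nu_{B^*}^4$. When $\nu_{B^*}$ is bounded, the entrywise rate $\sqrt{\log p/n}$ holds as soon as $n\gtrsim\log p$, for every topology and degree.

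## 5 Discussions and Future Work

For well-conditioned networks, the sample complexity of structure learning is determined by the weakest edge and by $\log p$, and it is attained in polynomial time. Several questions remain. We have not optimized the factor $\mu^{-4}$, and we do not know whether nearly singular Laplacians can be learned at the same rate. We also do not know whether Theorem 1 holds with the ordinary sample covariance. Finally, Lemma 2 uses independence, so the time series model of [2] would need a different argument.

## Appendix

**Overview.** We first prove Lemmas 1 and 2. Three probabilistic tools, numbered A.1–A.3, then lead to Lemmas 3 and 4. The proofs of the theorems come last. Besides Gaussian concentration for Lipschitz functions and Bernstein's inequality, the proof of Theorem 1 uses two published results.

- **Maurey–Pisier inequality** [17, Theorem 2.2]. Let $G,G'$ be independent standard Gaussian vectors. Let $f$ be a locally Lipschitz map into a finite-dimensional normed space, with $\mathbb Ef(G)=0$. For $q\ge1$, we have $\mathbb E\|f(G)\|^q\le(\pi/2)^q\,\mathbb E\|\partial_{G'}f(G)\|^q$, where $\partial_g$ is the derivative in direction $g$.
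- **Sparse Gaussian matrices** [18, Theorem 1.1]. Let $Z$ be symmetric, with independent $\mathcal N(0,1)$ entries on $E$ up to symmetry and zeros elsewhere. Then $\mathbb E\|Z\|_2\le C(\sqrt d+\sqrt{\log p})$.

### Proof of Lemma 1

Every $B\in\mathcal K$ can be written as $B'+A$, with $B'$ real, $I\preceq B'\preceq\kappa I$ and $\|A\|_2\le2\delta=\mu/8$. Hence $B^{-1}=\sum_{j\ge0}(-B'^{-1}A)^jB'^{-1}$ exists. Each of the two terms of $H_B$ contains three such inverses, and $\|B'^{-1}\|_2,\|\Sigma_X\|_2\le1$. In the operator norm induced by $\|\cdot\|_F$, this gives

$$\|H_B-H_{B'}\|\le h(\|A\|_2),\qquad h(x):=2(1-x)^{-3}-2. \tag{7}$$

By convexity, $h(x)\le8x$ on $[0,1/8]$. The derivative of $U$ therefore satisfies

$$\|\mathrm{Id}-\tfrac12H_B\|\le(1-\mu)+\mu/2 .$$

As $\mathcal K$ is convex, $U$ is $(1-\mu/2)$-Lipschitz on it.

The scalar threshold is a radial map of $\mathbb C$. Its radial derivative is at most $(1-\mu/4)^{-1}$, and its tangential derivative is at most $1$. The projection $\Pi$ is nonexpansive. Finally, $(1-\mu/2)/(1-\mu/4)\le1-\mu/4$. ∎

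### Proof of Lemma 2

For $|z|\le n/4$,

$$\Big|\sum_{j>n}\frac{z^j}{j!}\Big|\le4^{-n}e^n<e^{-n/4}\le|e^z| .$$

So the polynomial (2) has no zero in this disc. Its zeros are the numbers $-1/w_a$, and hence $|w_a|\le4/n$.

The logarithm of (2) is $z+O(z^{n+1})$. Comparing coefficients gives $\sum_aw_a=1$ and $\sum_aw_a^j=0$ for $2\le j\le n$. In particular $W=\sum_aw_a\Xi_a$, where the matrices $\Xi_a=V_aV_a^{\mathsf T}-\mathbb EV_aV_a^{\mathsf T}$ are i.i.d., centered, and have all moments.

Let $u$ be a complex linear form. The formal moment series of $u(\Xi_1)$ has the form $\exp(\sum_{j\ge2}m_jt^j)$. By independence, as formal series,

$$\sum_{k\ge0}\mathbb E[u(W)^k]\frac{t^k}{k!}=\exp\Big(\sum_{j\ge2}m_jt^j\sum_aw_a^j\Big)=1+O(t^{n+1}).$$

Thus $\mathbb Eu(W)^k=0$ for $1\le k\le n$. The $k$-th powers of linear forms span the homogeneous polynomials of degree $k$. ∎

### Probabilistic tools

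**Lemma A.1** (Gaussian representation). *Under [B1] and [B2], $V_a$ has the law of $\psi(G_a)$, where $G_a$ is standard Gaussian and $\psi$ is $C\sigma$-Lipschitz.*

*Proof.* Case 1 follows from $\|B^{*-1}\|_2\le1$. In case 2, let $N=B^{*-1}M$, so that $\|N\|_2\le\sigma$. With independent standard Gaussian vectors $Z',Z''$, the vector $V_a$ has the law of

$$N(\xi+3Z')+3(\sigma^2I-NN^{\mathsf T})^{1/2}Z''.$$

The coordinates of $\xi+3Z'$ are independent. It suffices to show that each is a $C$-Lipschitz image of a standard normal variable.

Let $f$ and $\bar F$ be the density and upper tail of $\xi_i+3Z_i'$, and let $f_0$ and $\bar F_0$ be those of $\mathcal N(0,1)$. The increasing transport $y\mapsto x$ is defined by $\bar F(x)=\bar F_0(y)$, and its derivative is $f_0(y)/f(x)$. Replacing $\xi_i$ by $-\xi_i$ if necessary, we may assume $x\ge0$.

Jensen's inequality, with $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1$, gives $f(x)\ge ce^{-x^2/18}$. This bounds the derivative for $x\le1$. For $x\ge1$, split on the event $\{\xi_i>x/2\}$ and use $\bar F_0(t)\le f_0(t)/t$ to get

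$$\bar F(x)\le e^{-x^2/8}+18f(x)/x\le Cf(x)/x .$$

Also $\bar F_0(y)\ge\int_x^{x+1}f\ge ce^{-(x+1)^2/18}$, so $y\le Cx$. Mills' inequality now gives

$$f_0(y)\le C(1+y_+)\bar F_0(y)\le Cx\bar F(x)\le Cf(x).\qquad∎$$

The estimator depends on the data only through the $V_a$. We may therefore assume that $V_a=\psi(G_a)$, and we write $G=(G_1,\dots,G_n)$. Derivatives with respect to $G$ exist almost surely.

**Lemma A.2** (Control of the noise). *Let $n\ge d+\ell$. Then $\|W\|_\infty\le C\sigma^2\sqrt{\ell/n}$ with probability at least $1-e^{-\ell}$. Moreover, there is a random variable $\Lambda$ with $\|\Lambda\|_{L^\ell}\le C\sigma^2/\sqrt n$ such that, almost surely, $\|\partial_gW_E\|_F\le\Lambda|g|$ for all $g$.*

*Proof.* By Gaussian concentration, the entries of $\Xi_a$ have sub-exponential norm at most $C\sigma^2$. Apply Bernstein's inequality to the real and imaginary parts of $W_{ij}$, using $|w_a|\le4/n$ and $n\ge\ell$. This gives

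$$\mathbb P\big(|W_{ij}|>C\sigma^2\sqrt{\ell/n}\big)\le4e^{-2\ell}.$$

A union bound proves the first claim, since $4p^2\le e^\ell$.

For the second claim, write $\dot V_a=\partial_gV_a$, so that $\sum_a|\dot V_a|^2\le C\sigma^2|g|^2$. Then $\partial_gW=Q+Q^{\mathsf T}$ with $Q=\sum_aw_a\dot V_aV_a^{\mathsf T}$. Let $\mathbf V^{(i)}$ be the matrix with entries $V_{aj}$, for $a\le n$ and $(i,j)\in E$. It has at most $d$ columns. The entries of row $i$ of $Q$ that lie in $E$ form the vector $(w_a\dot V_{ai})_a^{\mathsf T}\mathbf V^{(i)}$. Summing squares over $i$ shows that we may take

$$\Lambda=\frac{C\sigma}n\max_i\|\mathbf V^{(i)}\|_2 .$$

For real unit vectors $u,v$, the variable $u^{\mathsf T}\mathbf V^{(i)}v$ is a centered $C\sigma$-Lipschitz function of $G$. Using $1/4$-nets of the two spheres,

$$\mathbb P\big(\max_i\|\mathbf V^{(i)}\|_2>C\sigma t\big)\le p\,9^{n+d}e^{-t^2}.$$

The $L^\ell$ norm of the maximum is therefore at most $C\sigma\sqrt{n+d+\ell}\le C\sigma\sqrt n$. ∎

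**Lemma A.3** (From Frobenius derivatives to three norms). *Let $f$ be a locally Lipschitz map into $\mathbb S_E$, with $\mathbb Ef(G)=0$ and $\|\partial_gf(G)\|_F\le L(G)|g|$ for all $g$. Put $\omega_\infty=\sqrt\ell$, $\omega_2=\sqrt{d+\ell}$ and $\omega_F=\sqrt{s+p+\ell}$. For $1\le q\le\ell$,*

$$\big\|\,\|f(G)\|_\bullet\big\|_{L^q}\le C\omega_\bullet\|L\|_{L^q}.$$

*For $\bullet=\infty$, the same holds for maps into $\mathbb S$.*

*Proof.* Condition on $G$ and let $A=\operatorname{Re}\partial_{G'}f(G)$. The imaginary part is treated in the same way. The matrix $A$ is centered Gaussian, and its covariance operator is at most $L^2\mathrm{Id}$. Hence $\mathbb E\|A\|_\infty\le CL\sqrt{\log p}$.

If $A$ is supported on $E$, then also $\mathbb E\|A\|_F\le L\sqrt{s+p}$. On the real symmetric matrices supported on $E$, the matrix $Z$ of the Overview has covariance operator at least $\mathrm{Id}$. So $LZ$ has the law of $A$ plus an independent centered Gaussian matrix. By Jensen's inequality,

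$$\mathbb E\|A\|_2\le L\,\mathbb E\|Z\|_2\le CL(\sqrt d+\sqrt{\log p}).$$

Each $\|A\|_\bullet$ is an $L$-Lipschitz function of $G'$. Its conditional $L^q$ norm thus exceeds its mean by at most $CL\sqrt q$, and so is at most $CL\omega_\bullet$. Integrate over $G$ and apply the Maurey–Pisier inequality. ∎

### Proof of Lemma 3

The hypothesis implies $n\ge d+\ell$. For $k\le\ell$, the matrices $\Delta_k$ and $\Psi_k$ are locally Lipschitz functions of $G$ with all moments finite. By Lemma 2 they are centered.

*Step 1: derivatives.* Let $x(z)=\sum_{k\ge1}\|\Delta_k\|_2z^k$, and expand $H_{B^*+\Delta(z)}=\sum_{j\ge0}\mathcal H_jz^j$ formally. The Neumann expansion used for (7) gives

$$\mathcal H_0=H_{B^*},\qquad\sum_{j\ge1}\|\mathcal H_j\|z^j\ll h(x(z)).$$

Let a dot denote $\partial_g$. Differentiating (5) gives $\dot\Psi_k=-\sum_{j=0}^{k-1}\mathcal H_j[\dot\Delta_{k-j}]$. Restrict this identity to $E$ and use (6). The compression of $\mathcal H_0$ is at least $2\mu$, so

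$$2\mu\|\dot\Delta_k\|_F\le\mathbf 1_{\{k=1\}}\Lambda|g|+\sum_{j=1}^{k-1}\|\mathcal H_j\|\,\|\dot\Delta_{k-j}\|_F .$$

By induction on $k$,

$$\sum_k\|\dot\Delta_k\|_Fz^k\ll\frac{z\Lambda|g|}{2\mu-h(x(z))}.$$

The series $\sum_k\|\dot\Psi_k\|_Fz^k$ is dominated by $2+h(x(z))$ times the right side. Define

$$\varphi(x)=\frac{2+h(x)}{2\mu-h(x)} .$$

This function has nonnegative Taylor coefficients. Since $h(\delta)\le\mu/2$, its series converges at $\delta$, and $\varphi(\delta)\le2/\mu$. We have shown that

$$\max\{\|\dot\Delta_k\|_F,\|\dot\Psi_k\|_F\}\le L_k|g|,\qquad L_k:=\Lambda\,[z^{k-1}]\varphi(x(z)).$$

*Step 2: moments.* For $1\le k\le\ell$, define the deterministic numbers

$$a_k=\big\|\,\|\Delta_k\|_2\big\|_{L^{\ell/k}},\qquad b_k=[z^{k-1}]\,\varphi\Big(\sum_{j=1}^{\ell}a_jz^j\Big).$$

The variable $L_k$ is a nonnegative combination of products $\Lambda\prod_i\|\Delta_{j_i}\|_2$ with $\sum_ij_i=k-1$. Since $k/\ell=1/\ell+\sum_ij_i/\ell$, the inequalities of Hölder and Minkowski give

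$$\|L_k\|_{L^{\ell/k}}\le\|\Lambda\|_{L^\ell}\,b_k .$$

Apply Lemma A.2, and Lemma A.3 with $q=\ell/k$. For a large enough absolute constant $c_0$,

$$\big\|\,\|\Delta_k\|_\bullet\big\|_{L^{\ell/k}}\le\gamma_\bullet b_k,\qquad\big\|\,\|\Psi_k\|_\infty\big\|_{L^{\ell/k}}\le\gamma_\infty b_k . \tag{8}$$

We fix $c_0$ so that, in addition, the first bound of Lemma A.2 is at most $\gamma_\infty$.

*Step 3: closing the recursion.* Let $R=er=\mu^2/(32\gamma_2)$. Suppose that $\sum_{k<m}a_kR^k\le\delta$ for some $m\le\ell$, as is true for $m=1$. The numbers $b_1,\dots,b_m$ depend only on $a_1,\dots,a_{m-1}$, so

$$\sum_{k\le m}b_kR^{k-1}\le\varphi\Big(\sum_{k<m}a_kR^k\Big)\le\frac2\mu . \tag{9}$$

By (8) we have $a_k\le\gamma_2b_k$, and hence $\sum_{k\le m}a_kR^k\le2\gamma_2R/\mu=\delta$. By induction, (9) holds for $m=\ell$.

*Step 4: probability.* By Markov's inequality, each of the $4\ell$ random norms in (8) exceeds $e^k$ times its stated bound with probability at most $e^{-\ell}$. Including the event for $\|W\|_\infty$ and using $\ell\ge6$, the total failure probability is at most

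$$(4\ell+1)e^{-\ell}\le e^{-\ell/8}\le p^{-\tau}.$$

Outside the failure event, (9) gives

$$\sum_{k\le\ell}\|\Delta_k\|_\bullet r^{k-1}\le e\gamma_\bullet\sum_{k\le\ell}b_kR^{k-1}\le\frac{2e\gamma_\bullet}\mu .$$

The same computation applies to $\|\Psi_k\|_\infty$. ∎

### Proof of Lemma 4

The first bound follows from $r\ge1$ and $2e\le6$.

Put $\widetilde B(z)=B^*+\sum_{k\le\ell}\Delta_kz^k$. For $|z|\le r$,

$$\|\widetilde B(z)-B^*\|_2\le2e\gamma_2r/\mu=\delta .$$

In particular $\widetilde B=\widetilde B(1)\in\mathcal K$. The function $\Psi(\widetilde B(z))$ is holomorphic near this disc, and its operator norm on the disc is at most $(1-\delta)^{-2}\le2$. Its Taylor coefficients of orders $1,\dots,\ell$ are $\Psi_1,\dots,\Psi_\ell$. By Cauchy's estimate,

$$\Psi(\widetilde B)-\widetilde S=\sum_{k\le\ell}\Psi_k-W+\mathcal R,\qquad\|\mathcal R\|_2\le2\sum_{k>\ell}r^{-k}\le4r^{-\ell-1}. \tag{10}$$

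Since $\gamma_2\le\sqrt p\,\gamma_\infty$, we have $r^{-1}\le87\sqrt p\,\gamma_\infty/\mu^2$. Also $r^{-\ell}\le e^{-2\ell}\le(\mu/p)^{16}$. Therefore

$$\|\mathcal R\|_F\le\sqrt p\,\|\mathcal R\|_2\le348\,p^{-15}\mu^{14}\gamma_\infty\le\gamma_\infty .$$

On $E$, the first two terms of (10) cancel by (6), which proves the second bound. In the entrywise norm, the three terms of (10) are at most $6\gamma_\infty/\mu$, $\gamma_\infty$ and $\gamma_\infty$. This proves the third. ∎

### Proof of Theorem 1

Condition (3) gives $\gamma_2\le\mu^2/1000$ and $\beta\ge5\lambda_n/\mu$. Work on the event of Lemma 3 and apply Lemma 4.

Outside $E$, the witness vanishes, so $|U(\widetilde B)_{ij}|\le4\gamma_\infty/\mu\le\lambda_n$. On an edge,

$$|U(\widetilde B)_{ij}|\ge\beta-6\gamma_\infty/\mu-\gamma_\infty/2\ge\beta-\lambda_n\ge4\lambda_n/\mu .$$

Thus $\mathcal T$ erases the entries outside $E$ and keeps those in $E$:

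$$\mathcal T(U(\widetilde B))=\widetilde B+\tfrac12\big(\Psi(\widetilde B)-\widetilde S\big)_E .$$

Since $\widetilde B\in\mathcal K$ and $\Pi$ is nonexpansive, $\|\Phi(\widetilde B)-\widetilde B\|_F\le\gamma_\infty/2$. Lemma 1 then gives

$$\|B_{t+1}-\widetilde B\|_F\le(1-\mu/4)\|B_t-\widetilde B\|_F+\gamma_\infty/2 .$$

We have $\|B_0-\widetilde B\|_F\le\kappa\sqrt p$ and $(1-\mu/4)^T\le(np)^{-1/2}$. Using $\kappa\le1/\mu$ and $\gamma_\infty\ge n^{-1/2}$,

$$\|B_T-\widetilde B\|_F\le\frac\kappa{\sqrt n}+\frac{2\gamma_\infty}\mu\le\frac{3\gamma_\infty}\mu .$$

Hence $\|\operatorname{Re}B_T-B^*\|_\infty\le9\gamma_\infty/\mu<\lambda_n\le\beta/5$. The final threshold keeps exactly the edges, with their signs. The diagonal is positive because $\operatorname{Re}B_T\succ0$. This proves (a).

It also shows that $\widehat B=(\operatorname{Re}B_T)_E$. Taking real parts increases none of the three norms, and each of them is at most the Frobenius norm. So

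$$\|\widehat B-B^*\|_\bullet\le\|\widetilde B-B^*\|_\bullet+\|B_T-\widetilde B\|_F\le9\gamma_\bullet/\mu .\qquad∎$$

### Proof of Theorem 2

Let $P_0$ be the law of $Y$ when $B^*=2I$.

*(a)* For $i<j$, let $P_{ij}$ be the law of $Y$ when $B^*=2I+\beta(e_ie_j^{\mathsf T}+e_je_i^{\mathsf T})$. With $t=\beta/2\le1/2$,

$$\mathrm{KL}(P_{ij}\|P_0)=\frac{1+t^2}{(1-t^2)^2}-1+\log(1-t^2)\le\frac{3t^2}{(1-t^2)^2}\le\frac43\beta^2 .$$

For a uniformly random pair $(i,j)$, the mutual information with the sample is thus at most $\frac43n\beta^2$. Fano's inequality gives the claim.

*(b)* Let $k=d-2$ and $m=\lfloor(p-2)/k\rfloor$. Fix $k$ disjoint blocks of size $m$ in $\{3,\dots,p\}$, and choose one index uniformly from each. Let $v$ equal $k^{-1/2}$ at the chosen indices and zero elsewhere. Put

$$u=\frac{e_1+e_2}{\sqrt2},\qquad t^2=\min\Big\{\frac14,\frac{k\log p}{8n}\Big\},\qquad A_v=t(uv^{\mathsf T}+vu^{\mathsf T}),\qquad B_v=2(I+A_v)^{-1/2}.$$

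Then $I\preceq B_v\preceq3I$, and $B_v$ has at most $d$ nonzeros per row. Diagonalizing on the span of $u$ and $v$ gives

$$(B_v)_{12}=\alpha:=\tfrac12\big[(1+t)^{-1/2}+(1-t)^{-1/2}\big]-1\ge\tfrac38t^2 .$$

Under $B_v$, the vector $2Y$ has law $\mathcal N(0,I+A_v)$. Let $v'$ be an independent copy of $v$. The one-sample likelihood ratios of $B_v$ and $B_{v'}$ with respect to $P_0$ have inner product

$$\det(I-A_vA_{v'})^{-1/2}=(1-t^2\langle v,v'\rangle)^{-1}.$$

Moreover, $k\langle v,v'\rangle\sim\mathrm{Bin}(k,1/m)$. The mixture $\bar P$ of the $n$-sample laws therefore satisfies

$$1+\chi^2(\bar P\,\|\,P_0^{\otimes n})\le\mathbb Ee^{2nt^2\langle v,v'\rangle}\le\exp(kp^{1/4}/m)\le2$$

for $p\ge C$, because $k\le p^{1/4}$. The total variation distance is then at most $1/2$. Consider the test that compares the estimate of $B^*_{12}$ with $\alpha/2$. Its two error probabilities sum to at least $1/2$. Hence, under $2I$ or under some $B_v$, the estimation error is at least $\alpha/2$ with probability at least $1/4$. ∎

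### Proof of Theorem 3

We begin with a form of the classical integral formula for the matrix geometric mean. Let $D=\Sigma_X^{-1/2}$ and $N=DB^*D$, so that $\Sigma^*=DN^{-2}D$. Then

$$\Omega(\theta)=D^{-1}(\cos^2\theta\,N^{-2}+\sin^2\theta\,I)^{-1}D^{-1}.$$

For $a>0$ we have $\frac2\pi\int_0^{\pi/2}(a^{-2}\cos^2\theta+\sin^2\theta)^{-1}d\theta=a$. Applying this to the eigenvalues of $N$ gives

$$B^*=\frac2\pi\int_0^{\pi/2}\Omega(\theta)\,d\theta . \tag{11}$$

Put $b=(1+4\sigma^2)\max_i\Sigma^*_{ii}$. By [6, Lemma 1],

$$\mathbb P(|S_{ij}-\Sigma^*_{ij}|>t)\le4e^{-nt^2/(128b^2)}\qquad\text{for }0<t<8b.$$

The condition on $n$ gives $\varepsilon<8b$. Hence $\|S-\Sigma^*\|_\infty\le\varepsilon$ with probability at least $1-p^{2-\tau}$. We work on this event.

The matrix $\Omega(\theta_j)$ is feasible in (4). Any feasible $\widehat\Omega_j$ satisfies $\|\widehat\Omega_j\Omega(\theta_j)^{-1}-I\|_\infty\le2\nu\varepsilon$. Multiplying on the right by the symmetric matrix $\Omega(\theta_j)$ gives

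$$\|\widehat\Omega_j-\Omega(\theta_j)\|_\infty\le2\nu^2\varepsilon .$$

Next, $\Omega'(\theta)=\sin(2\theta)\,\Omega(\theta)(\Sigma^*-\Sigma_X^{-1})\Omega(\theta)$, so $\|\Omega'(\theta)\|_\infty\le\nu^2J\varepsilon$. Each $\theta_j$ is the midpoint of an interval of length $\pi/(2J)$. The average of the $\Omega(\theta_j)$ is therefore within $\nu^2\varepsilon$ of (11) in every entry.

It follows that the average of the $\widehat\Omega_j$ is within $3\nu^2\varepsilon$ of $B^*$ in every entry. Thresholding at this level erases all entries outside $E$ and changes each entry by at most $3\nu^2\varepsilon$. This proves (a) and (b), and (c) follows from (b). ∎
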